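# A Short Proof that the Minimum Cost Noncrossing Flow Problem on Layered Networks is NP-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum cost noncrossing flow problem asks for a cheapest flow in a layered network that never uses two crossing arcs. The main theorem of Altınel, Aras, Şuvak and Taşkın states that its decision version is NP-complete, even with a single source and a single sink. Their argument consists of two reductions and passes through an auxiliary problem on flow paths. We prove the theorem by one direct reduction from the partition problem, with two vertices in each internal layer and unit costs 1 and 2. We then extend the construction to layers of unbounded size and show that the problem is strongly NP-complete, as those authors expected.

**Keywords:** Noncrossing flow, layered networks, conflict constraints, NP-completeness.

## 1. Introduction

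The minimum cost flow problem (MCFP) can be solved in polynomial time [2]. This may no longer be so when certain pairs of arcs are forbidden to carry flow together. In the minimum cost noncrossing flow problem (MCNFP), the vertices are arranged in ordered layers, and the forbidden pairs are the arcs that cross. Altınel, Aras, Şuvak and Taşkın [3] introduced this problem as a model for vehicles that share a track, such as quay cranes. Their main theorem is that its decision version is NP-complete, both for a single source and sink and for general supplies and demands [3, Propositions 2 and 4]. The purpose of this note is to give a short proof of both statements.

Conflicts between arcs have been studied for the transportation problem [4, 6], the maximum flow problem [8] and the minimum cost flow problem [10, 11]. The last two problems become strongly NP-hard. These results do not apply directly to MCNFP, where the conflicting pairs are dictated by the order of the vertices and cannot be chosen freely.

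The closest earlier work is the argument of [3] itself (see also the thesis [10]), and we know of no other proof of the theorem. It first reduces the partition problem to an auxiliary problem, MCNFP-RC, which bounds the cost of every path in a flow decomposition. A second reduction then passes from these bounds to a bound on the total cost. From the first reduction we borrow the partition problem and the network with two rows and cheap diagonal arcs. The difference is that we put the numbers to be partitioned in the *capacities of the diagonal arcs*, whereas [3] puts them in the costs of the horizontal arcs. A cheap noncrossing flow must then move each number either up or down. This removes the auxiliary problem, the flow decomposition and the second reduction.

Related ideas appear elsewhere. Hopcroft, Joseph and Whitesides [7] treat a partition as a sequence of signed steps in their hardness proof for ruler folding. Ahmed, He, Li and Nemhauser [1] encode the numbers of a knapsack instance as arc capacities for concave cost flows in grids.

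Section 2 fixes the notation, and Section 3 contains the complete proof of the theorem. Section 4, which that proof does not need, establishes the strong NP-hardness left open in [3, Section 9]. Section 5 concludes.

## 2. Notation and terminology

A *layered network* has layers $V_1,\dots,V_L$, with $V_1=\{s\}$ and $V_L=\{t\}$. Its arcs are all pairs $(i,j)$ with $i\in V_l$ and $j\in V_{l+1}$ for some $l$. The layers $V_2,\dots,V_{L-1}$ are *internal*, and the vertices of each are numbered $1,2,\dots$ from the bottom. Two arcs $(i,j)$ and $(i',j')$ between the same layers *cross* if $i<i'$ and $j>j'$, or the reverse.

Each arc has a nonnegative integer capacity $u_{ij}$ and a nonnegative integer unit cost $c_{ij}$. Each vertex has an integer supply $b_i$, negative for a demand, and the supplies sum to zero. A *flow* is a real vector $\mathbf f$ with $0\le f_{ij}\le u_{ij}$ such that outflow minus inflow equals $b_i$ at every vertex $i$. Its cost is $\sum c_{ij}f_{ij}$. It is *noncrossing* if no two arcs with positive flow cross.

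*Row* $i$ consists of the internal vertices numbered $i$. For $1\le k\le L-3$, *stage* $k$ consists of the arcs from $V_{k+1}$ to $V_{k+2}$. An arc $(i,j)$ of a stage is *horizontal* if $i=j$, *diagonal* if $|i-j|=1$, and *long* otherwise.

## 3. The difficulty of the problem

The decision problem of [3] is the following.

**MCNFP Instance:** A layered network with capacities, unit costs and supplies, and a positive integer $C$.

**Question:** Does some noncrossing flow cost less than $C$?

**Proposition 1.** *MCNFP is NP-complete, even if $b_s=-b_t>0$, all other supplies are zero, every internal layer has two vertices, all capacities are positive, and every unit cost is 1 or 2.*

*Proof.* **i. Membership in NP.** A certificate is a set of pairwise noncrossing arcs. The verifier solves MCFP on these arcs and accepts if it finds a flow of cost less than $C$. Any such flow is noncrossing, and the support of any solution is an accepted certificate.

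**ii. Hardness (reduction from the partition problem).** Given positive integers $a_1,\dots,a_n$, it is NP-complete to decide whether there are signs $\varepsilon_k\in\{-1,1\}$ with $\sum_k\varepsilon_ka_k=0$ [5, SP12]. Put $D=\sum_k a_k$ and build the following instance in polynomial time.

a. There are two rows and $n$ stages, so $L=n+3$. The only nonzero supplies are $b_s=-b_t=2D$.

b. The four arcs at $s$ and $t$ have capacity $D$ and unit cost 2.

c. The horizontal arcs have capacity $2D$ and unit cost 2.

d. The two diagonal arcs of stage $k$ have capacity $a_k$ and unit cost 1.

e. $C=4D(n+2)-D+1$.

The only crossing pairs are the two diagonals of each stage. Every flow sends $2D$ units across each of the $n+2$ gaps between layers. Hence, if $g_k$ is its total on the diagonals of stage $k$, its cost is

$$4D(n+2)-\sum_{k=1}^n g_k\;=\;C-1+\sum_{k=1}^n(a_k-g_k).\tag{1}$$

First suppose that $\sum_k\varepsilon_ka_k=0$. Send $D$ units from $s$ into each row. In stage $k$, send $a_k$ units along the upward diagonal if $\varepsilon_k=1$ and along the downward diagonal otherwise, and send the rest horizontally. This is possible because, just before stage $k$, each row holds at least $D-\sum_{h<k}a_h\ge a_k$ units and the two rows together hold $2D$. After stage $n$ each row again holds $D$ units, which it sends to $t$. This flow is noncrossing, and by (1) it costs $C-1$.

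Conversely, take a noncrossing flow of cost less than $C$. It uses at most one diagonal of stage $k$. So $g_k\le a_k$, and the net amount moved upward in that stage is $\varepsilon_kg_k$ for some sign $\varepsilon_k$. The four arcs at $s$ and $t$ must be saturated, so the upper row begins and ends with $D$ units, which gives $\sum_k\varepsilon_kg_k=0$. By (1),

$$\Bigl|\sum_k\varepsilon_ka_k\Bigr|=\Bigl|\sum_k\varepsilon_k(a_k-g_k)\Bigr|\le\sum_k(a_k-g_k)<1.$$

The left side is an integer, so it is zero. □

**Proposition 2.** *MCNFP is NP-complete for general supplies and demands.*

*Proof.* Part i above applies to every instance, and part ii proves hardness for a special case. □

The flow constructed from a partition is integral and costs exactly $C-1$. The reduction therefore also works if flows must be integral, or if the question is posed as "cost at most $C-1$". Moreover, every constructed instance has a noncrossing flow, namely the one that uses no diagonal.

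## 4. Strong NP-completeness

With two rows, the network tests one equation $\sum_k\varepsilon_ka_k=0$. With $m+1$ rows it can test $m$ equations, one between each pair of adjacent rows. The only additional task is to make all the equations use the same signs.

**Proposition 3.** *When the size of the layers is not bounded, MCNFP is strongly NP-complete, even if $b_s=-b_t>0$, all other supplies are zero, all capacities are positive, and every unit cost is 1, 2 or 3.*

*Proof.* Membership in NP was shown above. We reduce from one-in-three satisfiability without negations, which is NP-complete ([9]; [5, LO4]). Given three-element subsets $T_1,\dots,T_m$ of $\{1,\dots,r\}$, it asks whether some set $X$ meets every $T_i$ in exactly one element. Put $n=2r+2$, and for $1\le i\le m$ and $1\le k\le n$ let

$$a_{ik}=\begin{cases}2n+1,&\text{if }k\in T_i\cup\{r+1\},\\ 2n,&\text{otherwise.}\end{cases}$$

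Adding the common element $r+1$ is the standard way of turning "one in three" into "two in four".

**Claim 1.** *A set $X$ as above exists if and only if there are signs $\varepsilon_1,\dots,\varepsilon_n$ with*

$$\sum_{k=1}^n\varepsilon_ka_{ik}=0,\qquad i=1,\dots,m.\tag{2}$$

*Proof.* The sum in (2) equals $2n\sum_k\varepsilon_k+\sigma_i$, where $\sigma_i=\varepsilon_{r+1}+\sum_{k\in T_i}\varepsilon_k$. Given $X$, give the sign $1$ to the indices in $X\cup\{r+1\}$ and the sign $-1$ to the other indices up to $r$. Set $\varepsilon_{r+1+k}=-\varepsilon_k$ for $1\le k\le r+1$. Then both terms vanish. Conversely, (2) makes $\sigma_i$ a multiple of $2n$. Since $|\sigma_i|\le4<2n$, we get $\sigma_i=0$, and we can take $X=\{k\le r:\varepsilon_k=\varepsilon_{r+1}\}$. □

The network has $m+1$ rows and $n$ stages. Call rows $1$ and $m+1$ *outer* and the other rows *inner*. Put $D=n(2n+1)$, and let $d_i=D$ for an outer row and $d_i=3n$ for an inner row.

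a. The only nonzero supplies are $b_s=-b_t=B$, where $B=\sum_i d_i$.

b. The arcs $(s,i)$ and $(i,t)$ have capacity $d_i$ and unit cost 2.

c. The horizontal arcs have unit cost 2. Their capacity is $2D$ in outer rows and $2n$ in inner rows.

d. The diagonals $(i,i+1)$ and $(i+1,i)$ of stage $k$ have capacity $a_{ik}$ and unit cost 1.

e. The long arcs have capacity 1 and unit cost 3.

f. $C=2B(n+2)-\sum_{i,k}a_{ik}+1$, which is positive since $\sum_i a_{ik}\le B$ for every $k$.

The size of the network and all these numbers are bounded by a polynomial in $m$ and $r$. It remains to show that (2) has a solution exactly when some noncrossing flow costs less than $C$.

For a given flow, let $g_{ik}$ be its total on the two arcs in item d, and let $H$ be its total on all long arcs. As in (1), its cost is

$$C-1+\sum_{i,k}(a_{ik}-g_{ik})+H.\tag{3}$$

Let $w_{ik}$ be the amount entering vertex $i$ of $V_{k+1}$. Every flow saturates the arcs at $s$ and $t$, so $w_{i1}=w_{i,n+1}=d_i$.

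Call stage $k$ a *shift with sign* $\varepsilon_k=1$ if all its upward diagonals are saturated and its downward diagonals and long arcs are empty. Define a shift with sign $-1$ symmetrically. With the convention $a_{0k}=a_{m+1,k}=0$, a shift satisfies

$$w_{i,k+1}=w_{ik}+\varepsilon_k(a_{i-1,k}-a_{ik}).\tag{4}$$

It changes the amount in an inner row by at most 1, and in an outer row by at most $2n+1$. Starting from $w_{i1}=d_i$, if $k\le n$ and all stages before $k$ are shifts, we therefore have

$$2n+1\le w_{ik}\le\begin{cases}4n-1,&\text{if row $i$ is inner,}\\ 2D,&\text{if row $i$ is outer.}\end{cases}\tag{5}$$

First suppose that (2) holds. Send $d_i$ units from $s$ into row $i$. For $k=1,\dots,n$ in turn, make stage $k$ a shift with sign $\varepsilon_k$, and send what remains at each vertex horizontally. Every vertex sends at most $2n+1$ units diagonally, and every vertex of an inner row sends at least $2n$. By (5), the horizontal flows are thus nonnegative and within their capacities. By (2) and (4), row $i$ ends with $d_i$ units, which it sends to $t$.

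The arcs $(i,j)$ used in stage $k$ have $j-i\in\{0,\varepsilon_k\}$, whereas the values of $j-i$ for two crossing arcs differ by at least 2. So the flow is noncrossing, and by (3) it costs $C-1$.

Conversely, take a noncrossing flow of cost less than $C$. A feasible MCFP instance with integer capacities and supplies has an integral optimal solution [2]. Applying this to the support of our flow, we may assume that the flow is integral. The two arcs in item d cross, so $g_{ik}\le a_{ik}$. Now (3) forces $H=0$ and $g_{ik}=a_{ik}$ for all $i$ and $k$. Thus the long arcs are empty, and in each pair of diagonals one is saturated and the other is empty.

We show by induction on $k$ that stage $k$ is a shift. Suppose that all earlier stages are shifts, and let $i$ be an inner row. By (5), vertex $i$ of $V_{k+1}$ receives more than $2n$ and less than $4n$ units. This is too much for its horizontal arc alone and too little to saturate two diagonals. Hence it sends flow along exactly one diagonal. It follows that the saturated diagonal between rows $i-1$ and $i$ has the same direction as the one between rows $i$ and $i+1$. As this holds for every inner row, stage $k$ is a shift.

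Let $\varepsilon_k$ be the sign of stage $k$, and put $S_i=\sum_k\varepsilon_ka_{ik}$. Summing (4) over $k$ and using $w_{i1}=w_{i,n+1}$ gives $S_i=S_{i-1}$ for every row $i$. Since $S_0=0$, the signs satisfy (2). □

## 5. Conclusions

Two cheap crossing arcs of capacity $a$ let a noncrossing flow choose between a transfer of $+a$ and a transfer of $-a$. A chain of such pairs proves the NP-completeness theorem of [3] with two vertices per internal layer. This is the smallest number for which crossings occur. Stacking the chains proves strong NP-completeness, so the general problem has no pseudopolynomial algorithm unless P = NP. The second construction uses layers whose size grows with the input, and we make no claim of strong hardness for layers of bounded size.
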